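# A nearly tight integrality gap for k-fold asymmetric tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-fold tour of a directed graph is an Eulerian multiset of arcs that enters every nonempty proper set of vertices at least $k$ times. Arcs may be repeated without limit, and $k=1$ gives the Asymmetric Traveling Salesman Problem (ATSP). We prove that, for arbitrary nonnegative costs, the Held-Karp relaxation of this problem has integrality gap $1+O(\log^{11}k/k)$, independently of the number of vertices. A solution within this ratio can be found in deterministic polynomial time. For odd $k$ the gap is at least $1+1/(9k)$, so the rate is optimal up to the logarithmic factor. The proof replaces the connectivity constraints by balance conditions on polylogarithmically many classes of arcs, which gives an LP with integral extreme solutions. We also show that each near-minimum cut of a graph is an interval in one of five linear orders.

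**Key words:** ATSP, LP relaxation, edge connectivity, near-minimum cuts

## 1 Introduction

The Held-Karp relaxation [8] of the ATSP has a balance condition at every vertex and a connectivity condition on every cut. Either family alone is easy to handle. Nguyen [14] merged the two into one family of inequalities, and used Hoffman's circulation theorem [10] to restore exact balance at a constant factor in cost. The integrality gap is now known to be a constant [18, 19, 21].

This leaves the question of how much the two conditions really conflict. Suppose that we ask for connectivity $k$ instead of 1. The LP value is multiplied by $k$. Does the loss from rounding also grow linearly in $k$? We show that it is at most the cost of polylogarithmically many single tours.

**Notation.** Let $G=(V,E)$ be a strongly connected loopless digraph with $n\ge2$ vertices, costs $c\ge 0$ and a fixed root $r$. A *cut* is a nonempty proper subset $S$ of $V$. We write $\delta^{\rm out}(S)$ and $\delta^{\rm in}(S)$ for the arcs leaving and entering $S$, and $\delta(S)$ for their union. For $z\in\mathbb R_+^E$ and $F\subseteq E$, put
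$$d_z(S)=z(\delta(S)),\qquad b^F_z(S)=z(F\cap\delta^{\rm out}(S))-z(F\cap\delta^{\rm in}(S)).$$
The *imbalance* $b_z^F(S)$ is additive over the vertices of $S$. The vector $z$ is a *circulation* if $b^E_z=0$.

A *$k$-fold tour* is an integral circulation $y\ge0$ with $d_y(S)\ge 2k$ for every cut $S$. A *tour* is a 1-fold tour. Let $\mathrm{OPT}_k$ be the least cost of a $k$-fold tour, and let $\mathrm{HK}$ be the value of
$$\min\{c(x):\ x\ge 0\text{ is a circulation},\ \ d_x(S)\ge2\text{ for every cut }S\}.\tag{1}$$
The LP relaxation of the $k$-fold problem has value $k\cdot\mathrm{HK}$.

Two sets *overlap* if they intersect and neither contains the other. A family with no overlapping pair is *laminar*.

**The new LP.** We go in the direction opposite to [14], and express connectivity through balance. If $\mathcal F$ is a partition of $E$ into classes, then every $u\ge0$ satisfies
$$d_u(S)\ \ge\ \sum_{F\in\mathcal F}|b^F_u(S)|.\tag{2}$$
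Equality holds when each class crosses $S$ in only one direction. For a suitable partition, it should therefore be enough to preserve the imbalance of each class.

Let $T$ be a tour. Traverse it as a closed walk, let $v_1,\dots,v_n$ be the vertices in order of first visit, and put $P_i=\{v_1,\dots,v_i\}$. To round a fractional circulation $z$, we solve
$$\begin{aligned}\min\ & c(u)\\ \text{subject to }& \lfloor b_z^F(P_i)\rfloor\le b_u^F(P_i)\le\lceil b_z^F(P_i)\rceil&& \forall F\in\mathcal F,\ i<n,\\ &\lfloor z_e\rfloor\le u_e\le\lceil z_e\rceil&&\forall e\in E.\end{aligned}\tag{3}$$
This LP has no connectivity constraints, and its extreme solutions are integral. The rounding errors can be repaired with $O(|\mathcal F|)$ copies of $T$. The main task is to find a small partition that certifies the cuts we need.

**Our results.**

**Theorem 1.** *Let $k\ge2$, let $x$ be feasible for (1), and let $T$ be a tour. There is a $k$-fold tour $y$ with*
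$$c(y)\le k\,c(x)+O(\log^{11}k)\,c(T),$$
*where the implied constant is absolute. Moreover, a $k$-fold tour of cost at most $(k+O(\log^{11}k))\,\mathrm{HK}$ can be found deterministically, in time polynomial in the input size and $\log k$. For every odd $k$ there is an instance with $\mathrm{OPT}_k\ge(k+\tfrac19)\,\mathrm{HK}>0$.*

The implied constant is very large, and the theorem gives nothing new for $k=1$. We leave open whether $\log^{11}k$ can be replaced by a constant.

Section 2 constructs partitions for laminar families of cuts. Section 3 extends them to all intervals of a few given linear orders. Section 4 shows that five orders capture all near-minimum cuts. Section 5 proves Theorem 1 by raising the connectivity in $O(\log k)$ stages.

**Related Work.** Svensson, Tarnawski and Végh [18] proved that (1) has a constant integrality gap. We use the version of Traub and Vygen [19]: for every $\varepsilon>0$, a tour of cost at most $(22+\varepsilon)\mathrm{HK}$ can be found in polynomial time. Vygen [21] has lowered the ratio below 15. Repeating such a tour $k$ times gives the same ratio for every $k$. Random sampling followed by Hoffman's theorem, as in [7] (see also [1]), gives a ratio near 1 when $k$ is much larger than $\log n$. We know of no published bound for $k$-fold tours that tends to 1 independently of $n$.

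For undirected $k$-edge-connected multigraphs there is no balance condition. There Pritchard [16] conjectured a ratio of $1+O(1/k)$. Karlin, Klein, Oveis Gharan and Zhang [11] obtained $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [9] proved the conjecture. Theorem 1 is the asymmetric counterpart, up to the logarithmic factor.

Near-minimum cuts were described through polygons by Benczúr [3] and by Benczúr and Goemans [4]. Benczúr and Karger [5] used them to augment connectivity by many units at once. Klein, Olver and Yeoh [12] found a spanning tree that crosses each of them a bounded number of times. Section 4 is close to this line of work but is proved directly. We do not use the recent proof of the strong thin tree conjecture [15]. We borrow three standard devices: heavy paths [17], the sign-flipping argument of Bang [2], and Cartesian trees [20].

## 2 Balance conditions certify a laminar family

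Fix $z\in\mathbb R_+^E$, a number $M\ge2$ and a laminar family $\mathcal L$ of cuts. We view $\mathcal L\cup\{V\}$ as a tree rooted at $V$. Light cuts and heavy cuts are treated separately. For a light cut we certify almost all of its weight.

**Lemma 1.** *Suppose that $d_z(S)\le M$ for all $S\in\mathcal L$. There is a partition $\mathcal F$ of $E$ into $O(\log^2M)$ classes such that*
$$\sum_{F\in\mathcal F}|b_z^F(S)|\ge d_z(S)-1\qquad\forall S\in\mathcal L.$$

*Proof.* We split the tree into downward paths, working from the root. The path starting at $V$ has depth 0. A path whose first set is a child of a set on a path of depth $t$ has depth $t+1$.

The *home* of an arc is the path that contains the smallest member of $\mathcal L\cup\{V\}$ containing both of its ends. The *age* at $S$ of an arc $e\in\delta(S)$ is the depth of the path of $S$ minus the depth of the home of $e$. Put
$$\mu(S)=\sum_{e\in\delta(S),\ \mathrm{age}(e)\ge1}(3/2)^{\mathrm{age}(e)}z_e .$$
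Each arc in this sum has exactly one end in $S$. Continue the path of $S$ into a child whose vertices account for the largest part of the sum. Every other child starts a new path.

The value of $\mu$ does not increase along a path. A child $C$ that starts a new path has $\mu(C)\le\frac32(\frac12\mu(S)+M)$. By induction, $\mu\le6M$ everywhere. Put $L=\lceil\log_{3/2}(24M)\rceil$. Then in each $\delta(S)$ the arcs of age at least $L$ weigh at most $1/4$.

Consider a path $Q$. Its first set is partitioned into *pieces*: the first sets of the paths hanging directly from $Q$, and the remaining single vertices. An arc with home $Q$ joins two different pieces. The *level* of a piece is the number of sets of $Q$ that contain it.

Give the single vertices color 0. Color the other pieces with $1,\dots,N_0$, where $N_0=\lceil8ML\rceil$. We require that, at each of these pieces, the arcs with home $Q$ joining it to pieces of its own color weigh at most $2M/N_0\le1/(4L)$. Such a coloring exists. A piece that violates the requirement can take a color towards which it has weight at most $M/N_0$, and this lowers the total monochromatic weight by at least $M/N_0$.

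The class of an arc records three things:

- the depth of its home, modulo $L$;
- the sign of the level of its tail piece minus the level of its head piece;
- the first binary digit in which the colors of these pieces differ, with the value of that digit at the tail, or else the fact that the colors are equal.

There are $O(\log^2M)$ classes.

Fix $S\in\mathcal L$. Call an arc of $\delta(S)$ *bad* if its age is at least $L$, or if its age is positive and its two colors are equal. The arcs of $\delta(S)$ of a given positive age have the same home, and their ends in $S$ lie in the one piece of that home which contains $S$. Hence the bad arcs weigh at most $1/4+L\cdot\frac1{4L}=1/2$.

The other arcs of $\delta(S)$ in a given class all have the same age. If this age is 0, the end in $S$ has the larger level. If it is positive, the end in $S$ has a fixed color. In both cases the class determines whether the arc enters or leaves $S$. So the sum in the lemma is at least $d_z(S)$ minus twice the weight of the bad arcs. □

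For a heavy cut we certify only a fixed amount. The certificate may come from a smaller set.

**Lemma 2.** *Suppose that $d_z(S)\ge M$ for all $S\in\mathcal L$. There is a partition $\mathcal F$ of $E$ into at most 30 classes with the following property. For every $S\in\mathcal L$ there are $S'\in\mathcal L$ and $\mathcal G\subseteq\mathcal F$ such that*
$$F\cap\delta(S')\subseteq\delta(S)\quad\forall F\in\mathcal G,\qquad\text{and}\qquad\sum_{F\in\mathcal G}|b_z^F(S')|\ge M/28 .$$

*Proof.* Put $A=M/7$. We select a tree of sets called *tops*. Its root is $V$, and the children of $V$ are the maximal members of $\mathcal L$.

Let $R$ be a top with parent $P$. An arc of $\delta(R)$ is *new* if both of its ends lie in $P$, and *old* otherwise. For $S\subseteq R$, let $\mathrm{new}_R(S)$ and $\mathrm{old}_R(S)$ be the weights of the new and old arcs that have an end in $S$. The *region* of $R$ consists of the members $S\subseteq R$ with
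$$\mathrm{new}_R(S)\ge A\quad\text{or}\quad\mathrm{old}_R(S)>A.$$
The maximal members inside $R$ that are not in its region become the child tops of $R$.

The old arcs of such a child $C$ weigh $\mathrm{new}_R(C)+\mathrm{old}_R(C)<2A$. Thus $\mathrm{old}_R(R)\le2A$ for every top $R\ne V$, and so $R$ belongs to its own region. Every member of $\mathcal L$ lies in the region of the smallest top containing it.

In this proof, the *home* of an arc is the smallest top containing both of its ends. If $S$ is in the region of $R$, an arc of $\delta(S)$ either has home $R$ or belongs to $\delta(R)$. The new arcs of $R$ have home $P$. We give each arc two labels.

*First label.* The members $S\subseteq R$ with $\mathrm{old}_R(S)>A$ form a chain, because $\mathrm{old}_R(R)\le2A$. (For $R=V$ the chain is empty.) The level of a vertex is the number of sets of this chain containing it. The first label of an arc with home $R$ is the sign of the level of its tail minus the level of its head.

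*Second label.* The *cores* of a top $R\neq V$ are the minimal members $S'\subseteq R$ with $\mathrm{new}_R(S')\ge A$. Process the tops $P$ from the root downward. The cores of the children of $P$ are pairwise disjoint. Give each such core $S'$ a sign $s(S')=\pm1$, to be chosen below. Let $\pi$ equal $s(S')$ on each $S'$, and 0 elsewhere. An arc $e=(a,a')$ with home $P$ receives the label
$$\varphi_e=\pi(a)-\pi(a')\in\{-2,\dots,2\}.$$

For such a core, let $h(S')$ be the sum of $\varphi_ez_e$ over the arcs leaving $S'$ minus the same sum over the arcs entering $S'$. In both sums we count only arcs whose home has the same depth as $P$ modulo 2, in the tree of tops. These homes are $P$ and ancestors of $P$. Let $o(S')$ be the contribution of the proper ancestors, whose labels are already fixed. Put
$$\Phi=\tfrac12\sum_{e\text{ with home }P}z_e\varphi_e^2+\sum_{S'}s(S')\,o(S').$$

Fix a core $S'$ of a child $R$, with sign $s$. Let $\Sigma$ be the sum, over the new arcs $e$ of $R$ with an end in $S'$, of $z_e$ times the value of $\pi$ at the other end. Then
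$$s\,h(S')=s\,o(S')+\mathrm{new}_R(S')-s\Sigma .$$
Flipping $s$ changes $\Phi$ by
$$2s\Sigma-2s\,o(S')=2\big(\mathrm{new}_R(S')-s\,h(S')\big).$$
If $|h(S')|<A/2$, the flip therefore raises $\Phi$ by more than $A$. We flip until $|h(S')|\ge A/2$ for all these cores.

The class of an arc records its two labels and the parity of the depth of its home. This gives at most $3\cdot5\cdot2$ classes. Now let $S$ be in the region of $R$, and let $P$ be the parent of $R$.

Suppose that $\mathrm{new}_R(S)\ge A$. Take a core $S'\subseteq S$ of $R$, and let $\mathcal G$ consist of the classes with the parity of $P$. Their arcs in $\delta(S')$ do not have home $R$. So they lie in $\delta(R)$, and hence in $\delta(S)$. Since $|\varphi_e|\le2$,
$$\sum_{F\in\mathcal G}|b_z^F(S')|\ge|h(S')|/2\ge A/4.$$

Otherwise $S$ belongs to the chain of $R$, and $\delta(S)\cap\delta(R)$ weighs less than $3A$. Every other arc of $\delta(S)$ has home $R$, and its first label determines its direction. Take $S'=S$ and $\mathcal G=\mathcal F$. The sum is then at least $d_z(S)-6A\ge A$. □

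By the triangle inequality, both lemmas remain true when $\mathcal F$ is replaced by a refinement, apart from the bounds on the number of classes.

## 3 Rounding for all intervals of five orders

This section shows that one integral circulation can serve all intervals of five arbitrary orders. The orders need not be related to the graph, the costs or the tour.

**Theorem 2.** *Let $K\ge2$, let $T$ be a tour, and let $z\ge0$ be a circulation with $d_z(S)\ge K$ for every cut $S$. Let five linear orders of $V-r$ be given. There is an integral circulation $y\ge0$ such that $d_y(I)\ge K$ for every nonempty interval $I$ of each order, and*
$$c(y)\le c(z)+O(\log^{10}K)\,c(T).$$

We need two lemmas. The first describes the solutions of (3).

**Lemma 3.** *Let $z\ge0$ be a circulation and let $|\mathcal F|\le N$. Then (3) has an integral optimal solution $u$. It satisfies $c(u)\le c(z)$ and*
$$|b_u^F(S)-b_z^F(S)|\le d_T(S)\qquad\forall F\in\mathcal F,\ S\subseteq V.\tag{4}$$
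*For every integer $\Lambda\ge0$ there is an integral circulation $y$ with $u+\Lambda T\le y\le u+(\Lambda+2N)T$.*

*Proof.* The LP splits into one LP for each class. Up to sign, the column of an arc is the indicator vector of a range of consecutive indices $i$. The matrix is therefore totally unimodular. Since $z$ is feasible, the claims about integrality and cost follow.

Split the closed walk $T$ at the first visits into walks $T_i$ from $v_i$ to $v_{i+1}$, where $v_{n+1}=v_1$. By additivity, an imbalance on $S$ is a signed sum of the imbalances on those $P_i$, $i<n$, for which $S$ separates $v_i$ from $v_{i+1}$. For each such $i$ the walk $T_i$ uses an arc of $\delta(S)$. So there are at most $d_T(S)$ terms, each with error less than 1. This proves (4).

Since $z$ is a circulation, the integers $\beta_i=b^E_u(P_i)$ satisfy $|\beta_i|\le N$, and $\beta_n=0$. The vector
$$y=u+\sum_{i=1}^n(\Lambda+N-\beta_i)\,T_i$$
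has imbalance 0 on every $P_i$. Hence it is a circulation, and it lies within the stated bounds. □

The second lemma reduces all intervals of one order to a laminar family. Place $r$ before all other vertices. For an interval $I\subseteq V-r$ and $w\in\mathbb R_+^E$, let $\mathrm{left}_w(I)$ be the weight of the arcs, in either direction, between $I$ and the vertices before it. Define $\mathrm{right}_w(I)$ in the same way with the vertices after it. Put
$$\Delta_w(I)=\mathrm{left}_w(I)-\mathrm{right}_w(I).$$

**Lemma 4.** *For every order and every $w\ge0$ there is a laminar family $\mathcal L$ of intervals with the following property. If $w'\ge0$ satisfies*
$$d_{w'}(S)\ge K+|\Delta_{w'}(S)-\Delta_w(S)|\qquad\forall S\in\mathcal L,$$
*then every nonempty interval $I\subseteq V-r$ satisfies $d_{w'}(I)\ge K-|\Delta_{w'}(I)-\Delta_w(I)|$.*

*Proof.* Write the order as $r=a_0,a_1,\dots,a_{n-1}$. For $0\le i\le n-1$, let $f(i)=d_w(\{a_0,\dots,a_i\})$. The interval $(i,j]=\{a_{i+1},\dots,a_j\}$ has $\Delta_w((i,j])=f(i)-f(j)$.

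Order the indices by increasing $f$, breaking ties arbitrarily, and denote this order by $\prec$. Let $\mathcal L$ consist of the intervals $(i,j]$ such that $p\succ i$ and $p\succ j$ whenever $i<p<j$. If two members had ends $i<i'<j<j'$, we would get both $i'\succ j$ and $j\succ i'$. So $\mathcal L$ is laminar.

The hypothesis gives, for $S\in\mathcal L$,
$$\mathrm{left}_{w'}(S)\ge\tfrac12(K+\Delta_w(S)),\qquad\mathrm{right}_{w'}(S)\ge\tfrac12(K-\Delta_w(S)).$$

Let $I=(i,j]$, and let $p$ be the $\prec$-least index in $\{i,\dots,j\}$.

Suppose first that $p=j$. Starting at $i$, move repeatedly to the first later index that is $\prec$-smaller than the current one. This cuts $I$ into consecutive members $S_1,\dots,S_t$ of $\mathcal L$, each with $\Delta_w\ge0$. Therefore
$$\mathrm{left}_{w'}(I)\ge\mathrm{left}_{w'}(S_1)\ge K/2.$$
We also have $\mathrm{right}_{w'}(I)\ge\mathrm{right}_{w'}(S_t)$ and $\Delta_w(S_t)\le\Delta_w(I)$. Hence
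$$d_{w'}(I)=2\,\mathrm{right}_{w'}(I)+\Delta_{w'}(I)\ge K-\Delta_w(I)+\Delta_{w'}(I),$$
as required.

The case $p=i$ is symmetric. It gives the required bound, and also $\mathrm{right}_{w'}(I)\ge K/2$.

If $i<p<j$, apply these two cases to $(i,p]$ and $(p,j]$. We obtain $\mathrm{left}_{w'}(I)\ge K/2$ and $\mathrm{right}_{w'}(I)\ge K/2$. □

*Proof of Theorem 2.* We will use the common refinement of five partitions from Lemma 1, five from Lemma 2, and five partitions into two classes. It has at most $N=\lceil C_1\log^{10}M\rceil$ classes, for an absolute constant $C_1$. Put $M=C_2K^2$, where the absolute constant $C_2$ is large enough that $M\ge28(N+1)K$ for all $K\ge2$. Then $N=O(\log^{10}K)$.

Let $w=z+(2N+1)T$. For each order, take the family $\mathcal L$ that Lemma 4 gives for $w$. Call $S\in\mathcal L$ *light* if $d_z(S)\le M$. Call it *heavy* if $d_z(S)>M$ and $d_T(S)<K$. Apply Lemma 1 to the light sets and Lemma 2 to the heavy sets, both with the vector $z$. Also partition $E$ into the arcs that go forward in the order and those that go backward.

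Let $\mathcal F$ be the common refinement of these fifteen partitions. Take $u$ from Lemma 3 and put $w'=u+(2N+1)T$.

Fix one of the orders. Each class consists only of forward arcs or only of backward arcs, so it contributes $\pm b^F(I)$ to $\Delta(I)$. By (4), every interval $I$ satisfies
$$|\Delta_{w'}(I)-\Delta_w(I)|\le N\,d_T(I).$$

We claim that $d_{w'}(S)\ge K+N\,d_T(S)$ for all $S\in\mathcal L$. There are three cases.

- If $S$ is light, then (2), (4) and Lemma 1 give
$$d_u(S)\ge K-1-N\,d_T(S)\ge K-(N+1)\,d_T(S).$$
- If $S$ is heavy, take $S'$ and $\mathcal G$ from Lemma 2. The set $S'$ is also heavy, so $d_T(S')<K$. Hence
$$d_u(S)\ge\sum_{F\in\mathcal G}|b_u^F(S')|\ge M/28-NK\ge K.$$
- Otherwise $d_T(S)\ge K$.

In each case, adding $(2N+1)\,d_T(S)$ to $d_u(S)$ proves the claim.

Lemma 4 now gives $d_{w'}(I)\ge K-N\,d_T(I)$ for every interval $I$. Take $y$ from Lemma 3 with $\Lambda=3N+1$. Then $y\ge w'+NT$, so $d_y(I)\ge K$. Moreover $c(y)\le c(z)+(5N+1)\,c(T)$. □

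## 4 Near-minimum cuts are intervals of five orders

In this section the directions of the arcs play no role.

**Theorem 3.** *There is an absolute constant $\eta>0$ with the following property. Let $d$ be the cut function of an undirected graph on $V$ with nonnegative weights, and suppose that $d(S)\ge\lambda>0$ for every cut $S$. There are five linear orders of $V-r$ such that every nonempty $U\subseteq V-r$ with $d(U)\le(1+\eta)\lambda$ is an interval in at least one of them.*

Scale the weights so that $\lambda=1$. We use
$$\alpha=1/20,\qquad \sigma=5^{-17}\alpha,\qquad \eta=\sigma/18.$$
Let $\mathcal N$ be the family of sets $U$ in the theorem. For a nonempty $A\subseteq V-r$, its *slack* is $s(A)=d(A)-1\ge0$. For disjoint sets $P,Q$, let $d(P,Q)$ be the weight between them.

We use two standard facts. For every partition of $A$ into two nonempty parts,
$$d(P,A\setminus P)=\tfrac12\big(d(P)+d(A\setminus P)-d(A)\big)\ge\tfrac12-\tfrac12s(A).\tag{5}$$
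If $A,Q\subseteq V-r$ overlap, the submodular and posimodular identities for $d$ give
$$s(A\cap Q),\ \ s(A\cup Q),\ \ s(A\setminus Q),\ \ s(Q\setminus A),\ \ 2d(A\setminus Q,Q\setminus A)\ \le\ s(A)+s(Q).\tag{6}$$

Suppose that $s(A)\le\gamma\le\alpha$. A nonempty proper subset $P$ of $A$ is a *$\gamma$-side* of $A$ if $d(P,A\setminus P)\le\frac12+\gamma$. A *side* is an $\alpha$-side.

Write $e_A(P)=d(P,V\setminus A)$. A $\gamma$-side and its complement in $A$ both have $e_A\ge\frac12-\gamma$. Their values add up to at most $1+\gamma$, so both have $e_A\le\frac12+2\gamma$. Thus
$$e_A(P'\setminus P)\le3\gamma\qquad\text{for }\gamma\text{-sides }P\subseteq P'.\tag{7}$$

**Lemma 5.** *If $s(A)\le\alpha$, the sides of $A$ form two chains under inclusion, exchanged by complementation in $A$. Two sides are comparable if and only if they belong to the same chain.*

*Proof.* Two sides $P,P'$ cannot cut $A$ into four nonempty parts. The cut values of these parts would add up to at most $d(A)+4(\frac12+\alpha)<4$. So $P$ is comparable with $P'$ or with $A\setminus P'$.

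By (7), the symmetric difference of $P$ and $P'$ has $e_A\le3\alpha$ in the first case, and $e_A\ge1-3\alpha$ in the second. Since $6\alpha<1-3\alpha$, comparability is transitive. The lemma follows. □

We call the two chains *left* and *right*, in either way. A *segment* of $A$ is a nonempty set $P'\setminus P$, where $P\subseteq P'$ and each of $P,P'$ is a left side, $\emptyset$ or $A$. It is a *$\gamma$-segment* if the sides used can be taken to be $\gamma$-sides. By complementation, these notions do not depend on which chain is called left.

If we order $A$ so that all left sides are prefixes, every segment is an interval.

Sides restrict to subsets. Let $C\subseteq A$ and $s(C)\le\alpha$. A side of $A$ meets $C$ in a side of $C$, in $\emptyset$ or in $C$. Consequently, *a segment of $A$ that is contained in $C$ is a segment of $C$.*

**Lemma 6.** *Let $\mathcal A$ be a laminar family of subsets of $V-r$, each of slack at most $\alpha$. There is an order of $V-r$ in which every segment of every $A\in\mathcal A$ is an interval.*

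*Proof.* We order each $A\in\mathcal A$ by induction. We require that every member $C\subseteq A$ be an interval, and that every side of $C$ be a prefix or a suffix of $C$. Reversing an order preserves this property.

The children of $A$ are its maximal proper subsets in $\mathcal A$, and its remaining single vertices. Let $\emptyset=P_0\subset P_1\subset\dots\subset P_t=A$ be the left chain with its two ends added, and put $B_i=P_i\setminus P_{i-1}$. By (5), a side of $A$ splits at most one child, because $1-\alpha>\frac12+\alpha$.

We claim that if $P_{i-1}$ and $P_i$ both split a child $C$, then $B_i\subseteq C$. Otherwise $D=B_i\setminus C$ is nonempty. We bound its cut in three parts.

- By (7) for $A$, the weight from $D$ to $V\setminus A$ is at most $3\alpha$.
- By (7) for $C$, the weight from $D$ to $C\cap B_i$ is at most $3\alpha$.
- An edge from $D$ to $A\setminus B_i$ crosses $P_{i-1}$ or $P_i$ and does not lie inside $C$. By (5) for $C$, such edges weigh at most $\frac32\alpha$ for each of these two sides.

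Hence $d(D)\le9\alpha<1$, a contradiction.

So a child that meets several blocks contains all blocks between its first and its last. Its proper nonempty intersections with the sets $P_i$ are nested sides of the child. After reversing its order if necessary, they are all prefixes.

Now list the children block by block. In each block, put first the child that also meets an earlier block, if there is one. Put last the child that also meets a later block, if there is one. Every $P_i$ is then a prefix of $A$.

Finally, concatenate the orders of the maximal members of $\mathcal A$ and the remaining vertices. □

Call a family of sets *connected* if its overlap graph is connected.

**Lemma 7.** *Let $Z$ be the union of a connected family of at most 18 sets of $\mathcal N$. Then $s(Z)\le\sigma$, and every set of the family is a segment of $Z$.*

*Proof.* Fix a set $U$ of the family and put $Z_0=U$. Suppose that $Z_j\ne Z$. By connectedness, some set $Q\not\subseteq Z_j$ of the family overlaps a set of the family contained in $Z_j$. Then $Q$ overlaps $Z_j$. Put $Z_{j+1}=Z_j\cup Q$. We reach $Z$ in at most 17 steps. By (6), $s(Z_j)\le(j+1)\eta$, so $s(Z_j)+s(Q)\le\sigma$ at every step.

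We show by induction that $U$ is a $\gamma_j$-segment of $Z_j$, where $\gamma_j=5^j\sigma\le\alpha$. This is clear for $j=0$.

For the step, write $A=Z_j$, $B=Q\setminus A$ and $P^*=A\setminus Q$. By the identity in (5) and by (6), the set $P^*$ is a $\sigma$-side of $A$, and $A$ is a $\sigma$-side of $Z_{j+1}$. Call the chain of $P^*$ the left chain of $A$. For a left $\gamma_j$-side $P$ of $A$, (6) and (7) give
$$d(P,B)\le d(P^*,B)+e_A(P\setminus P^*)\le\sigma/2+3\gamma_j .$$
So $P$ is a $5\gamma_j$-side of $Z_{j+1}$. The two nested sets whose difference is $U$ are therefore empty or $\gamma_{j+1}$-sides of $Z_{j+1}$. This completes the induction. □

*Proof of Theorem 3.* Process the sets of $\mathcal N$ in order of nonincreasing cardinality. Call $U$ a *center* if it is not a segment of a hull constructed earlier. In that case, let $\mathcal Q(U)$ consist of the sets of $\mathcal N$ that overlap $U$ and have at most $|U|$ vertices. The *hull* $U^+$ is a largest union of $U$ with at most two sets of $\mathcal Q(U)$. We call $U$ and these sets its *constituents*.

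By Lemma 7, $s(U^+)\le\sigma$ and $U$ is a segment of $U^+$. Every $Q\in\mathcal Q(U)$ is a segment of $U^+$ as well. To see this, apply Lemma 7 to $Q$ and the constituents. They are intervals in an order of their union $Z$, and they all meet $U$. So $Z$ is the union of $U$ and at most two of the others. By maximality, $Z=U^+$.

Thus every set of $\mathcal N$ is a segment of some hull, and no two centers overlap.

If two hulls overlap, their constituents together form a connected family. Suppose not. Then some constituent of one hull lies inside a constituent $Q'$ of the other. Any constituent of the first hull that overlaps a subset of $Q'$ meets $Q'$ and does not contain it, so it also lies inside $Q'$. By connectedness, the whole first hull lies inside $Q'$. This is a contradiction.

We claim that each hull $U^+$ overlaps at most four earlier hulls. Suppose that it overlaps five. The six hulls have at most 18 constituents, and these form a connected family. By Lemma 7, we can order their union $Z$ so that all six centers and all six hulls are intervals.

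None of the six hulls contains another of the six centers:

- Suppose that $C^+$ contains a later center $C'$. Since $C'$ is a segment of $Z$, it is a segment of $C^+$. This contradicts the definition of a center. In particular, the six centers are not nested. As they do not overlap, they are pairwise disjoint.
- Suppose that $C^+$ contains an earlier center $C'$. Then $C'$ lies in the part of $C^+$ before $C$ or in the part after $C$. Each part has fewer than $|C|$ vertices, whereas $|C'|\ge|C|$.

Three of the five earlier centers lie on the same side of $U$. Say that the order is $U,C_1,C_2,C_3$. The interval $U^+$ ends before the last vertex of $C_1$. The interval $C_3^+$ begins after the first vertex of $C_2$. So these two hulls are disjoint, a contradiction. The claim follows.

We can therefore color the hulls greedily with five colors so that each color class is laminar. Lemma 6 gives one order for each color. □

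## 5 The integrality gap for k-fold tours

*Proof of Theorem 1.* Start with $j=\min\{k,\lceil1/\eta\rceil\}$ and $y=jT$. This is a $j$-fold tour of cost $O(c(T))$.

Suppose that $y$ is a $j$-fold tour with $j<k$. Put
$$t=\min\{k-j,\lfloor\eta j\rfloor\}\ge1 .$$
Apply Theorem 3 to $d_y$ with $\lambda=2j$. Apply Theorem 2 to the five resulting orders, with $z=tx$ and $K=2t$. Let $y'$ be the integral circulation that it gives.

Consider a cut $U$. By symmetry we may assume that $r\notin U$. If $d_y(U)>(1+\eta)2j$, then $d_y(U)\ge2(j+t)$ already. Otherwise $U$ is an interval in one of the five orders, so
$$d_{y+y'}(U)\ge2j+2t.$$
Hence $y+y'$ is a $(j+t)$-fold tour. This stage costs at most $t\,c(x)+O(\log^{10}k)\,c(T)$.

Every stage except the last multiplies $j$ by at least $1+\eta/2$. So there are $O(\log k)$ stages, and their values of $t$ add up to at most $k$. This proves the first statement.

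For the algorithm, let $x$ be optimal for (1), and let $T$ be the tour of cost at most $23\,\mathrm{HK}$ from [19].

We may add the constraints $x_e\le n$ to (1) without changing its value. Indeed, a feasible $x$ dominates a convex combination $a$ of spanning arborescences [6]. Cancelling cycles in $x-a$ preserves feasibility and does not increase the cost. It leaves an acyclic flow of total supply at most $n-1$.

Each step of the construction then takes polynomial time.

- With $\lambda$ scaled to 1, the sets of $\mathcal N$ and all sides have cut value at most $1+3\alpha$. Cuts within a fixed factor of the minimum can be listed deterministically in polynomial time [13].
- In Lemma 1, use distinct colors if $N_0\ge n$. Otherwise each path needs at most $nN_0\le n^2$ recolorings.
- In Lemma 2, each flip raises $\Phi$ by more than $M/7$, and $|\Phi|=O(z(E)+nM)$. Here $z(E)/M\le n|E|$, so the number of flips is polynomial.
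- The LP (3) has polynomial size.

It remains to prove the lower bound. Take two triangles $a_1a_2a_3$ and $b_1b_2b_3$, together with the edges $a_ib_i$. Replace each edge by two opposite arcs. The arcs of the triangles cost 2, and the other arcs cost 1. Every vector $y$ satisfies
$$c(y)=\tfrac12\sum_{v\in V}d_y(\{v\})+\tfrac12\sum_{i=1}^3d_y(\{a_i,b_i\}).$$
So $\mathrm{HK}\ge9$ and $\mathrm{OPT}_k\ge9k$. The vector with value $1/4$ on the arcs of the triangles and $1/2$ on the other arcs is feasible for (1) and costs 9. Hence $\mathrm{HK}=9$.

A $k$-fold tour of cost $9k$ would have $d_y=2k$ on all nine cuts in the formula. Counting both directions, it would use each edge $a_ib_i$ exactly $k$ times, and then each triangle edge exactly $k/2$ times. This is impossible for odd $k$. Therefore $\mathrm{OPT}_k\ge9k+1=(k+\frac19)\,\mathrm{HK}$. □
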